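# Necessary and sufficient local conditions for upper Dini pseudoconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ginchev and Ivanov gave second-order conditions for the pseudoconvexity of a radially u.s.c. function on a convex subset of a real linear space. Their sufficient conditions include an inequality that is not necessary, and a test on function values at every point. We replace the inequality by necessary conditions and confine the test to relatively stationary points. Together with a weak regularity condition on planes, which is necessary and cannot be omitted, this characterizes the radially u.s.c. functions that are both pseudoconvex and quasiconvex. In particular, it characterizes all radially continuous pseudoconvex functions. We also give a first-order local characterization of pseudoconvexity with no continuity assumption. It involves function values, and examples show that Dini derivatives alone cannot suffice.

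*Mathematics Subject Classification.* 26B25, 49J52, 26A27.

*Key words and phrases.* Pseudoconvex functions, second-order Dini derivatives, radial semicontinuity.

## 1. Introduction

Throughout, $X$ is a convex subset of a real linear space $\mathbf E$, and $f\colon X\to\mathbb R$. No topology on $\mathbf E$ is assumed. Let $\bar f$ equal $f$ on $X$ and $+\infty$ elsewhere. For $x\in X$ and $u\in\mathbf E$, the *upper Dini derivatives* are
$$f'_+(x;u)=\limsup_{t\downarrow0}\frac{\bar f(x+tu)-f(x)}{t},$$
$$f''_+(x;u)=\limsup_{t\downarrow0}\frac{\bar f(x+tu)-f(x)-tf'_+(x;u)}{t^2/2}.$$
The second is defined only when the first is finite. We call $f$ *radially u.s.c.* (*radially continuous*) if it is upper semicontinuous (continuous) on each segment in $X$.

The function $f$ is *quasiconvex* if $f\le\max\{f(x),f(y)\}$ on each segment $[x,y]\subset X$. It is *pseudoconvex* if $f(y)<f(x)$ implies $f'_+(x;y-x)<0$. It is *strictly pseudoconvex* if the same conclusion follows from $f(y)\le f(x)$ and $y\ne x$.

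Extending results of Diewert, Avriel, Zang [6], Ginchev and Ivanov [8, Theorem 3.1] proved that a radially u.s.c. function is pseudoconvex if the following conditions hold for all $x$ and $u$. We keep their labels.

- **(C₁)** $f'_+(x;u)+f'_+(x;-u)\ge0$, unless the two terms are opposite infinities.
- **(C₇)** $f'_+(x;u)=0$ implies $f''_+(x;u)\ge0$.
- **(C₈)** $f'_+(x;u)=f''_+(x;u)=0$ implies $\bar f(x+tu)\ge f(x)$ for all small $t>0$.

Conditions (C₇) and (C₈) are necessary. Condition (C₁) is not, and neither is its weakening in [8, Remark 4.1]. Ginchev and Ivanov asked whether arbitrary pseudoconvex functions have a similar characterization in terms of directional derivatives.

For smooth functions more is known. A $C^2$ function on an open convex subset of $\mathbb R^n$ is pseudoconvex if and only if (C₇) holds and every zero of the gradient is a local minimizer; see Crouzeix [3, 4] and Crouzeix, Ferland [5]. Khanh, Phat [11] give necessary conditions and sufficient ones for $C^{1,1}$ functions. Barron, Goebel, Jensen [1] obtain quasiconvexity from a viscosity form of (C₇) for jointly u.s.c. functions of $n$ variables without local maxima. Komlosi [12] and Ivanov [10] characterize nonsmooth pseudoconvex functions under semicontinuity assumptions, through global properties. Ivanov [9] treats strict pseudoconvexity of radially lower semicontinuous functions with respect to the lower Dini derivative.

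Our main result, Theorem 3.1, gives local conditions that are necessary and sufficient for a radially u.s.c. function to be pseudoconvex and quasiconvex. Its one-dimensional case already contains [8, Theorem 3.1]. In higher dimensions it requires (C₈) only at relatively stationary points, and so extends the smooth criterion to the setting of [8]. The main difficulty is that radial semicontinuity gives no control on planes. This is dealt with in Section 2.

Theorem 3.2 characterizes arbitrary pseudoconvex functions by a local condition which, like (C₈), involves function values. Section 4 shows that the question of [8] has a negative answer if only derivatives are allowed.

## 2. Second-order conditions and upper semicontinuity

A *plane section* of $X$ is the interior of $X\cap\Pi$ in a two-dimensional affine subspace $\Pi$, which we identify with $\mathbb R^2$. For $x\in X$ put
$$\mathbf E_x=\{v\in\mathbf E\mid x\pm tv\in X\text{ for some }t>0\}.$$
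The set $X$ is *algebraically open* if $\mathbf E_x=\mathbf E$ for all $x\in X$. We call $x$ a *radial local maximizer* if, for each $v\in\mathbf E_x$, we have $f(x+tv)\le f(x)$ for all small $|t|$.

We shall use two further conditions.

- **(D₁)** $\max\{f'_+(x;u),f'_+(x;-u)\}\ge0$.
- **(R)** Every plane section is a countable union of relatively closed sets $F_k$ such that each restriction $f|_{F_k}$ is u.s.c.

Unless stated otherwise, conditions are imposed for all $x\in X$ and $u\in\mathbf E$. Clearly (C₁) implies (D₁). Condition (R) is vacuous in dimension one. It is local in each plane, by the Lindelöf property. It holds if $f$ is u.s.c. for some vector topology on $\mathbf E$, and Proposition 2.1 below gives a test for it along rays.

**Theorem 2.1.** *Let $f$ be radially u.s.c. and satisfy (R), (D₁) and (C₇).*

*(i) The function $f$ is u.s.c. on every plane section $\Omega$, and the connected components of each set $\{x\in\Omega\mid f(x)<b\}$ are convex.*

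*(ii) If $z$ maximizes $f$ over $[x,y]\subset X$ and $f(z)>\max\{f(x),f(y)\}$, then $z$ is a radial local maximizer.*

We need three lemmas. Call $a\in A\subset\mathbb R^2$ an *apex* of $A$ if there are affine coordinates $(s,r)$ with origin $a$ such that $r\ge s^2$ at all points of $A$ near $a$.

**Lemma 2.1.** *Let $f$ be u.s.c. on an open set $U\subset\mathbb R^2$ and satisfy (D₁) and (C₇) there. Then $A=\{x\in U\mid f(x)\ge b\}$ has no apex.*

**Proof.** Suppose that $a$ is an apex, and put $h=r-s^2/2$. Then $h>0$ at all points of $A\setminus\{a\}$ near $a$. By compactness there are a closed disc $D\subset U$ centred at $a$ and $\eta>0$ such that $h>2\eta$ on $A\cap\partial D$. The compact set $K=\{x\in\partial D\mid h(x)\le2\eta\}$ misses $A$, so $f\le c$ on $K$ for some $c<b$.

Choose $\lambda>0$ so large that
$$e^{-\lambda\eta}<b-c,\qquad e^{\lambda\eta}>\max_Df-c,$$
and put $\psi=e^{\lambda(h-\eta)}$. Then $f-\psi<c$ on $\partial D$, while $f(a)-\psi(a)>c$. Hence $f-\psi$ attains its maximum over $D$ at an interior point $w$.

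For $u=(1,s(w))$ we have $h(w+tu)=h(w)-t^2/2$. Therefore, for small $|t|$,
$$f(w+tu)-f(w)\le\psi(w)\big(e^{-\lambda t^2/2}-1\big).$$
Both derivatives $f'_+(w;\pm u)$ are thus nonpositive, and by (D₁) one of them vanishes. The corresponding second-order derivative is at most $-\lambda\psi(w)<0$, contrary to (C₇). □

**Lemma 2.2.** *Let $A$ be a relatively closed subset of an open convex set $U\subset\mathbb R^2$. If $A$ has no apex, then the components of $U\setminus A$ are convex.*

**Proof.** The components are open, hence polygonally connected. By induction on the number of links, it suffices to show that if $[p,q]$ and $[q,p']$ lie in $U\setminus A$, then so does $[p,p']$.

Suppose that $z\in A\cap[p,p']$. Then $p,q,p'$ are not collinear. Prolong the two segments slightly beyond $p$ and $p'$, within $U\setminus A$. In suitable affine coordinates they then span the triangle $T=\{|s|\le r\le1\}\subset U$. Its two sides through $q=0$ miss $A$, and $r(z)<1$.

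Take $0<\varepsilon<1-r(z)$, and let $w$ minimize $h=r-\varepsilon s^2$ on $A\cap T$. Since $h(w)\le r(z)<1-\varepsilon$, the point $w$ is not on the third side. So it is interior to $T$. In the affine coordinates
$$\tilde s=s-s(w),\qquad \tilde r=\varepsilon^{-1}(r-r(w))-2s(w)\tilde s$$
we have $h-h(w)=\varepsilon(\tilde r-\tilde s^2)$. Hence $w$ is an apex, a contradiction. □

**Lemma 2.3.** *Let $\Omega\subset\mathbb R^2$ be open and convex. Let $A\subset\Omega$ have no apex and meet each closed segment in $\Omega$ in a closed set. If $B=(\overline A\cap\Omega)\setminus A$ is relatively closed in $\Omega$, then $B=\emptyset$.*

**Proof.** By Lemma 2.2, the components of $U\setminus A$ are open and convex whenever $U\subset\Omega\setminus B$ is open and convex. We use repeatedly that, for an open convex set $W$,
$$q\in\overline W,\ z\in W\quad\text{imply}\quad(q,z]\subset W.\tag{2.1}$$
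All rectangles below have sides parallel to the axes.

*Step 1. Let $V$ be an open rectangle with $\overline V\subset\Omega$ and $V\cap B=\emptyset$. If a nonempty compact connected set $\Gamma\subset\partial V$ misses $A$, then so does the interior of $\operatorname{conv}\Gamma$.*

Fix $q\in\Gamma$. For each $z\in V$, an initial part of $(q,z]$ misses $A$, and so lies in a component $W(q,z)$ of $V\setminus A$. Choose $t\in(0,1)$ with $q+t(z-q)\in W(q,z)$. For $z'$ near $z$, the point $q+t(z'-q)$ also lies in $W(q,z)$, and (2.1) gives $W(q,z')=W(q,z)$. Since $V$ is connected, $W(q,z)$ does not depend on $z$. By (2.1) again, it is the only component whose closure contains $q$.

Thus the sets $\Gamma\cap\overline W$, with $W$ running over the countably many components of $V\setminus A$, are closed, pairwise disjoint and cover $\Gamma$. By Sierpiński's theorem [14], at most one member of a countable disjoint closed cover of a continuum is nonempty. So $\Gamma\subset\overline W$ for a single $W$, and the interior of $\operatorname{conv}\Gamma$ lies in $W$.

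*Step 2. If $B\ne\emptyset$, there is an open square $Q$ meeting $B$, with $\overline Q\subset\Omega$, whose horizontal and vertical chords through points of $B\cap Q$ all miss $A$.*

Let $B_k$ be the set of $p\in B$ for which the horizontal and vertical segments of length $2/k$ centred at $p$ lie in $\Omega\setminus A$. These sets cover the locally compact space $B$. By Baire's theorem there are $k$ and an open square $Q$ of side less than $1/k$, with $\overline Q\subset\Omega$, such that $B_k\cap Q$ is dense in $B\cap Q\neq\emptyset$. Hence each horizontal or vertical chord $\ell$ through a point $p\in B\cap Q$ is a limit of parallel chords $\ell_n$ that miss $A$.

Suppose that $\ell$ meets $A$, and let $a$ be a point of $A\cap\ell$ nearest to $p$. Take an open disc $U\subset Q\setminus B$ centred at $a$, and a point $a'\in U\cap(p,a)$. Let $W$ be the component of $U\setminus A$ containing $a'$. For large $n$ the segment $\ell_n\cap U$ meets $W$, and hence lies in $W$. Therefore $\ell\cap U\subset\overline W$. Now $a$ lies strictly between $a'\in W$ and a point of $\overline W$. By (2.1), $a\in W$, which is impossible.

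*Step 3.* Suppose that $B\ne\emptyset$, and fix $p\in B\cap Q$. Let $C$ be one of the four open quadrants with vertex $p$. We show that $A\cap C$ does not accumulate at $p$.

If $C\cap Q$ misses $B$, apply Step 1 to $V=C\cap Q$, with $\Gamma$ the union of two short segments issuing from $p$ along the sides of $V$.

Otherwise take $q\in B\cap C\cap Q$, and let $S=I\times J$ be the closed rectangle with opposite vertices $p$ and $q$. The projections $I'\subset I$ and $J'\subset J$ of $B\cap S$ are compact and contain the endpoints of $I$ and $J$. By Step 2, the grid
$$G=(I'\times J)\cup(I\times J')$$
misses $A$. Each component $V$ of $S\setminus G$ is an open rectangle disjoint from $B$, with $\partial V\subset G$. By Step 1 with $\Gamma=\partial V$, it misses $A$. Hence $S\cap A=\emptyset$, as required.

The two chords through $p$ also miss $A$. So $p\notin\overline A$, contrary to $p\in B$. □

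**Proof of Theorem 2.1.** (i) Let $N$ be the set of points at which $f|_\Omega$ is not u.s.c., and let $F$ be its closure in $\Omega$. Suppose that $N\ne\emptyset$. By (R) and Baire's theorem, there is an open set $O$ meeting $F$ such that $f|_{F\cap O}$ is u.s.c. Choose $p\in N\cap O$ and $b$ with
$$f(p)<b<\limsup_{\Omega\ni x\to p}f(x).$$
Then choose an open disc $\Omega'\subset\Omega$ centred at $p$ such that $f<b$ on $F\cap\Omega'$.

The set $A=\{x\in\Omega'\mid f(x)\ge b\}$ lies in the open set $\Omega'\setminus F$, where $f$ is u.s.c. So $A$ is relatively closed in $\Omega'\setminus F$, and it has no apex by Lemma 2.1. Its intersection with each closed segment in $\Omega'$ is closed. Moreover,
$$(\overline A\cap\Omega')\setminus A=\overline A\cap F\cap\Omega'$$
is relatively closed in $\Omega'$ and contains $p$. This contradicts Lemma 2.3. Thus $f|_\Omega$ is u.s.c., and Lemmas 2.1 and 2.2 give the convexity of the components.

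(ii) Let $v\in\mathbf E_z$. We may assume that $v$ is not a multiple of $y-x$. For some $\tau>0$, the set $X$ contains the quadrilateral with vertices $x$, $y$, $z\pm\tau v$. So the corresponding plane section $\Omega$ contains $(x,y)$.

By radial upper semicontinuity there are $x'\in(x,z)$ and $y'\in(z,y)$ at which $f<f(z)$. By (i), this inequality persists on open discs $D_1,D_2\subset\Omega$ centred at $x',y'$. For every $b>f(z)$, the connected set $D_1\cup[x',y']\cup D_2$ lies in $\{f<b\}$. By (i), so does its convex hull. Hence $f\le f(z)$ on this hull, which is a neighbourhood of $z$ in $\Omega$. □

Lemmas 2.1 and 2.2 use the test-function technique of viscosity theory. For jointly u.s.c. functions on $\mathbb R^n$, part (ii) is essentially the criterion of [1]. The additional step is Lemma 2.3, which makes semicontinuity on planes a conclusion.

For radially continuous functions, (R) can be verified on a single ray at each point of a plane section.

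**Proposition 2.1.** *Let $f$ be radially continuous. Suppose that for each plane section $\Omega$ there is a continuous $\omega\colon[0,\infty)\to[0,\infty)$, with $\omega(0)=0$, such that every $x\in\Omega$ admits a unit vector $u$ of that plane with*
$$|f(x+tu)-f(x)|=O(\omega(t))\quad\text{as }t\downarrow0.$$
*Then (R) holds. In particular, it holds if $f$ has finite one-sided derivatives in all feasible directions.*

**Proof.** Let $F_k$ be the set of $x\in\Omega$ with $\operatorname{dist}(x,\mathbb R^2\setminus\Omega)\ge2/k$ for which some unit vector $u$ satisfies
$$|f(x+tu)-f(x)|\le k\omega(t),\qquad0<t<1/k.$$
These sets cover $\Omega$. Let $x_n\in F_k$ converge to $p$, and pass to a subsequence along which the corresponding vectors $u_n$ converge to some $u$. Then $\operatorname{dist}(p,\mathbb R^2\setminus\Omega)\ge2/k$.

Fix $t\in(0,1/k)$. For large $n$, the line through $p+tu$ orthogonal to $u$ contains a point $x_n+t_nu_n$, where $t_n\to t$. Continuity of $f$ on this line gives
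$$\limsup_n|f(x_n)-f(p+tu)|\le k\omega(t).$$
Letting $t\downarrow0$, we get $f(x_n)\to f(p)$. The same inequality then shows that $p\in F_k$. Since this argument applies to every subsequence, $F_k$ is closed and $f|_{F_k}$ is continuous. □

## 3. Characterizations of pseudoconvex functions

We call $x\in X$ *relatively stationary* if $f'_+(x;v)\ge0$ for all $v\in\mathbf E_x$. On an algebraically open set this is ordinary stationarity. The remaining two conditions are as follows.

- **(D₂)** Condition (C₈) holds at every relatively stationary point $x$, for all $u\in\mathbf E$.
- **(D₃)** Every radial local maximizer is relatively stationary.

Condition (D₂) is a part of (C₈). Condition (D₃), like (D₁), follows from (C₁).

**Theorem 3.1.** *Let $f$ be radially u.s.c. on a convex set $X\subset\mathbf E$.*

*(i) The function $f$ is pseudoconvex and quasiconvex if and only if (R), (C₇), (D₁), (D₂) and (D₃) hold.*

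*(ii) It is strictly pseudoconvex and quasiconvex if and only if these conditions hold and $f$ is constant on no nondegenerate segment.*

*(iii) If $f$ is radially continuous, the words "and quasiconvex" may be deleted from (i) and (ii).*

**Proof.** (i) *Necessity.* The strict sublevel sets of $f$ in a plane section are convex and open along lines. Such a set contains a small rhombus around each of its points, so it is open. Thus $f$ is u.s.c. on plane sections, and (R) holds. Quasiconvexity also gives (D₁). Pseudoconvexity means that
$$f'_+(x;u)\ge0\quad\text{implies}\quad\bar f(x+tu)\ge f(x)\text{ for all }t\ge0.\tag{3.1}$$
This gives (C₇) and (C₈), and hence (D₂).

Suppose that (D₃) fails. Then there are a radial local maximizer $x$ and $v\in\mathbf E_x$ with $f'_+(x;v)<0$. Take $y=x+\tau v\in X$ with $\tau>0$ and $f(y)<f(x)$. For small $s>0$,
$$f(x-sv)\le f(x)\le\max\{f(x-sv),f(y)\},$$
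so $f(x-sv)=f(x)$. Consequently $f'_+(x-sv;v)=0$ for small $s>0$, which contradicts (3.1).

*Sufficiency.* We first record the following fact:

(∗) If $z$ is a radial local maximizer and $u\in\mathbf E_z$, then $f(z+tu)=f(z)$ for all small $t>0$.

Indeed, maximality and (D₃) give $f'_+(z;u)=0$. Maximality and (C₇) then give $f''_+(z;u)=0$, and (D₂) applies.

Suppose that $f$ is not quasiconvex. Then its maximum over some segment $[x,y]$ exceeds both $f(x)$ and $f(y)$. The maximizers form a closed set; let $z$ be the one nearest to $y$. By Theorem 2.1(ii), $z$ is a radial local maximizer. Now (∗) with $u=y-x$ contradicts the choice of $z$. Hence $f$ is quasiconvex.

Suppose next that $f(y)<f(x)=c$ and $f'_+(x;u)\ge0$, where $u=y-x$. After moving $y$ slightly towards $x$, we may assume that $y+\tau u\in X$ for some $\tau>0$. For each $w\in[x,y]$, the point $y$ is then a convex combination of $w$ and $y+\tau u$, with positive weight on $w$. Hence $\mathbf E_w\subset\mathbf E_y$. By radial upper semicontinuity,
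$$w\in[x,y],\ v\in\mathbf E_w\quad\text{imply}\quad\bar f(y+tv)<c\text{ for small }|t|.\tag{3.2}$$
Since $f\le c$ on $[x,y]$, we have $f'_+(x;u)=0$, and (C₇) gives $f''_+(x;u)=0$.

We claim that $x$ is relatively stationary. Otherwise there are $v\in\mathbf E_x$ and $\gamma>0$ such that $f(x+sv)\le c-\gamma s$ for small $s>0$. By (3.2), choose $\rho>0$ with $\bar f(y-\rho v)<c$. We have
$$x+tu=(1-t)\Big(x+\frac{\rho t}{1-t}\,v\Big)+t(y-\rho v).$$
For small $t>0$, quasiconvexity therefore yields
$$f(x+tu)\le\max\{c-\gamma\rho t,\ f(y-\rho v)\}=c-\gamma\rho t.$$
This contradicts $f'_+(x;u)=0$ and proves the claim.

By (D₂), $f=c$ on an initial part of $[x,y]$. Let $z$ be the point nearest to $y$ in the closed set $\{w\in[x,y]\mid f(w)\ge c\}$. Then $f(z)=c$ and $z=(1-\theta)x+\theta y$ with $0<\theta<1$. For $v\in\mathbf E_z$ and small $|t|$, quasiconvexity and (3.2) give
$$f(z+tv)\le\max\{f(x),\ f(y+\theta^{-1}tv)\}=c.$$
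So $z$ is a radial local maximizer, and (∗) again contradicts its choice. Hence $f$ is pseudoconvex.

(ii) A strictly pseudoconvex function is pseudoconvex and is constant on no nondegenerate segment. Conversely, let $f$ be pseudoconvex and quasiconvex. If $f(y)\le f(x)$ and $f'_+(x;y-x)\ge0$, then (3.1) and quasiconvexity make $f$ constant on $[x,y]$. The assertion now follows from (i).

(iii) Let $f$ be radially continuous and pseudoconvex. At each point of $[x,y]$ where $f>\max\{f(x),f(y)\}$, the derivatives in both directions $\pm(y-x)$ are negative. Such points are strict local maximizers on the segment, so there are at most countably many. They also form an open subset of $(x,y)$. Hence there are none, and $f$ is quasiconvex. □

The argument showing that $x$ is relatively stationary is a known device; compare [5], [12] and [10, Lemma 4]. The use of an extreme maximizer on a segment is close to [7] and [8]. The deductions of (ii) and (iii) from (i) are standard; see [10, Theorems 3 and 6] for their lower Dini analogues.

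**Corollary 3.1.** *A radially u.s.c. function is pseudoconvex and quasiconvex if and only if it satisfies (C₇), (C₈) and the implication*
$$\bar f(x+tu)\le f(x)\text{ for all small }|t|\quad\Longrightarrow\quad f'_+(x;u)=0.\tag{3.3}$$

**Proof.** Apply Theorem 3.1 to the restrictions of $f$ to lines. For them, (R) is vacuous, while (3.3) is equivalent to (D₃) and implies (D₁). Condition (C₈) implies (D₂), and it is necessary by (3.1). □

Since (C₁) implies (3.3), this corollary contains the criterion of [8] quoted in the introduction. With Theorem 3.1(ii) it also yields the criteria for strict pseudoconvexity given there. The function $\min\{t,t^2\}$, which [8, Example 4.1] leaves uncovered, satisfies all the conditions of Theorem 3.1.

**Corollary 3.2.** *Let $X$ be algebraically open, and let $f$ be radially continuous and satisfy (R).*

*(i) Suppose that $f'_+(x;\cdot)$ takes both positive and negative values at every $x$. Then $f$ is pseudoconvex if and only if (D₁) and (C₇) hold.*

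*(ii) Suppose that (C₁) holds. Then $f$ is pseudoconvex if and only if (C₇) holds everywhere and (C₈) holds at the stationary points.*

**Proof.** In (i), Conditions (D₂) and (D₃) are vacuous. In (ii), Conditions (D₁) and (D₃) follow from (C₁). Apply Theorem 3.1. □

By Proposition 2.1, part (ii) applies to every Gâteaux differentiable function on an algebraically open convex set. Neither the function nor its derivative needs to be jointly continuous.

None of the five conditions in Theorem 3.1(i) follows from the other four.

**Example 3.1.** On $\mathbb R^2$, the function $x_2-|x_1|$ violates only (D₁), and $x_2-x_1^2$ violates only (C₇). On $\mathbb R$, the function $t^3$ violates only (D₂), and $\min\{t,0\}$ violates only (D₃).

For (R) we adapt the transfinite construction of two-point sets, which goes back to Mazurkiewicz. See [2] for related sets with prescribed intersections with lines.

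**Example 3.2.** *There is a radially u.s.c. function $f\colon\mathbb R^2\to\mathbb R$ that satisfies (D₁) and (C₇), has $f'_+(x;\cdot)$ taking both signs at every $x$, and is not pseudoconvex.* Thus it violates only (R).

There is a Cantor set in $\mathbb R$ that is algebraically independent over $\mathbb Q$ [13]. Split it into $\mathfrak c=2^{\aleph_0}$ disjoint Cantor sets, called *blocks*, and extend it to a transcendence basis $H$ of $\mathbb R$. Enumerate the lines of the plane, without repetition, as $\ell_\alpha=p_\alpha+\mathbb Ru_\alpha$, $\alpha<\mathfrak c$.

We select points and assign values to them recursively, starting with the origin and $f(0)=1$. We maintain the following property: before step $\alpha$, each $\ell_\beta$ with $\beta\ge\alpha$ contains at most two selected points.

At step $\alpha$, let $K_\alpha$ be the field generated by the blocks used earlier and the coordinates of $p_\beta,u_\beta$ for $\beta\le\alpha$. All points selected earlier lie in $K_\alpha^2$. Each real number is algebraic over finitely many elements of $H$. So $K_\alpha$ is algebraic over a subset of $H$ that meets fewer than $\mathfrak c$ blocks. Hence some block $C$ is disjoint from $K_\alpha$, and we use it at this step.

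Let $a=p_\alpha+t_au_\alpha$ run over the at most two points already selected on $\ell_\alpha$. Fix $n_0$ so that the intervals $[t_a,t_a+2^{-n_0}]$ are disjoint. For $n\ge n_0$, take an image
$$C_{a,n}\subset(t_a+2^{-n-1},\ t_a+2^{-n})$$
of $C$ under a nonconstant affine map with rational coefficients. Select the points of $p_\alpha+C_{a,n}u_\alpha$ and give them the value $f(a)+2^{-n}$.

The new points are not in $K_\alpha^2$. So they lie on no earlier line $\ell_\beta$, and on no line other than $\ell_\alpha$ through two earlier points. The required property is therefore preserved. It also persists at limit steps, since a violation involves only three points.

Let $A$ be the set of all selected points, and put $f(x)=-e^{x_1}$ for $x\notin A$. The set $A\cap\ell_\alpha$ does not change after step $\alpha$. It is compact, and $f$ is continuous and positive on it. Hence $f$ is radially u.s.c. Its derivatives along $\ell_\alpha$ are as follows.

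- Off $A$, they are those of $-e^{x_1}$, which satisfies (D₁) and (C₇).
- At a point selected at step $\alpha$, on each side either $f'_+=-\infty$ or $f'_+=f''_+=0$. The second case occurs on at least one side, because $C_{a,n}$ is perfect.
- At an earlier point $a$, we have $f'_+(a;-u_\alpha)=-\infty$ and $f'_+(a;u_\alpha)\ge1$.

Thus (D₁) and (C₇) hold. Every $a\in A$ lies on $\mathfrak c$ lines, and hence on a line $\ell_\alpha$ treated after its selection. So $f'_+(x;\cdot)$ takes both signs at every point, whether in $A$ or not. Finally, $f'_+(a;u_\alpha)>0$, although the ray from $a$ in direction $u_\alpha$ contains points where $f<0<f(a)$. Hence $f$ is not pseudoconvex.

We now drop every continuity assumption. With $\sup\emptyset=-\infty$, put
$$m(x;u)=\inf_{\delta>0}\ \sup\{f(x-su)\mid0\le s<\delta,\ x-su\in X,\ f'_+(x-su;u)\ge0\}.$$
This quantity depends only on an arbitrarily short piece of the line $x+\mathbb Ru$ around $x$. So does the following condition.

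- **(L)** There is $\delta>0$ such that $\bar f(x+tu)\ge m(x;u)$ for $0\le t<\delta$.

**Theorem 3.2.** *An arbitrary function $f\colon X\to\mathbb R$ on a convex set is pseudoconvex if and only if (L) holds for all $x\in X$ and $u\in\mathbf E$.*

**Proof.** Necessity follows from (3.1), applied at the points $x-su$.

For sufficiency we may assume that $X$ is an interval of $\mathbb R$. Put
$$P^\pm=\{t\in X\mid f'_+(t;\pm1)\ge0\}.$$
The points of $X$ outside $P^+\cup P^-$ are strict local maximizers, so there are at most countably many of them.

Suppose that $p\in P^+$, $q\in X$, $q>p$ and $f(q)<f(p)$. Define
$$z=\inf\{t\in(p,q]\mid f(t)<f(p)\}.$$
Since $m(p;1)\ge f(p)$, Condition (L) gives $z>p$. Also $f\ge f(p)$ on $[p,z)$. We claim that
$$r:=\sup\big(P^+\cap[p,z)\big)<z.\tag{3.4}$$
Otherwise $m(z;1)\ge f(p)$, and (L) gives $\bar f\ge f(p)$ on some interval $[z,z+\delta)$. This contradicts the definition of $z$.

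In particular, $P^+$ is not dense in $(p,q)$. By reflection we obtain the following fact:

(∗∗) If $w\in P^-$, $t\in X$, $t<w$ and $P^-$ is dense in $(t,w)$, then $f(t)\ge f(w)$.

Now assume that $f$ is not pseudoconvex. By symmetry we may take $p,q,z,r$ as above. By (3.4), the interval $(r,z)$ is nonempty and misses $P^+$, so $P^-$ is dense in it. Put $\mu=m(r;-1)$. Applying (∗∗) to points $t\in P^-$ that decrease to $r$, we get
$$\mu\ge f(w)\quad\text{for all }w\in P^-\cap(r,z).\tag{3.5}$$

Condition (L) at $(r,-1)$ gives $\bar f\ge\mu$ on some interval $(r-\delta,r]$. Every interval of this form meets $P^+$, so $m(r;1)\ge\mu$. Condition (L) at $(r,1)$ now gives $f\ge\mu$ on some interval $[r,r+\delta')\subset[r,z)$. By (3.5), any $w\in P^-\cap(r,r+\delta')$ is a local minimizer. Hence $w\in P^+$, a contradiction. □

## 4. Final remarks

**Remark 4.1.** The upper Dini derivatives alone do not determine whether an u.s.c. function is pseudoconvex. On $\mathbb R$, consider
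$$f_1(t)=\begin{cases}2,&t=0,\\0,&t\ne0,\end{cases}\qquad f_2(t)=\begin{cases}0,&t<0,\\2,&t=0,\\1,&t>0.\end{cases}$$
Both functions are u.s.c. For both, the first derivative at $0$ equals $-\infty$ in every nonzero direction, and the derivatives of all orders vanish elsewhere. Yet $f_1$ is pseudoconvex and $f_2$ is not. So the question of [8] has a negative answer if only derivatives may be used. By Theorem 3.2 it has a positive answer if local comparisons of values are admitted.

The function $f_1$ is not quasiconvex. Hence Theorem 3.1(iii) does not extend to all radially u.s.c. functions.

**Remark 4.2.** Even for continuous functions, neither (D₂) nor (D₃) can be replaced by a test that examines the derivatives at each point separately. Let $\theta(t)=e^{-1/t^2}$ with $\theta(0)=0$. Let $g_\pm(t)=t$ for $t\le0$ and $g_\pm(t)=\pm\theta(t)$ for $t>0$.

The function $\theta(t)\operatorname{sign}t$ violates only (D₂), and $g_-$ violates only (D₃). At $0$ they have the same one-sided derivatives of all orders as the pseudoconvex functions $\theta$ and $g_+$, respectively. Near any other point, each of them agrees with a smooth function on $\mathbb R$ whose derivative never vanishes, and such a function is pseudoconvex.

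**Remark 4.3.** The function of Example 3.2 is not radially continuous. We do not know whether (R) follows from the other four conditions of Theorem 3.1 for radially continuous functions that are not covered by Proposition 2.1.

## References

[1] Barron, E. N., Goebel, R., Jensen, R. R., *Quasiconvex functions and nonlinear PDEs*, Trans. Amer. Math. Soc. **365** (2013), 4229–4255.

[2] Brian, W., van Mill, J., Suabedissen, R., *Homogeneity and generalizations of 2-point sets*, Houston J. Math. **40** (2014).

[3] Crouzeix, J. P., *On second order conditions for quasiconvexity*, Math. Programming **18** (1980), 349–352.

[4] Crouzeix, J. P., *Characterizations of generalized convexity and generalized monotonicity, a survey*, in: "Generalized Convexity, Generalized Monotonicity: Recent Results", Kluwer, Dordrecht, 1998, 237–256.

[5] Crouzeix, J. P., Ferland, J. A., *Criteria for quasiconvexity and pseudoconvexity: relationships and comparisons*, Math. Programming **23** (1982), 193–205.

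[6] Diewert, W. E., Avriel, M., Zang, I., *Nine kinds of quasiconcavity and concavity*, J. Econom. Theory **25** (1981), 397–420.

[7] Fechner, W., *Two characterizations of quasiconvexity*, arXiv:2408.15983 (2024).

[8] Ginchev, I., Ivanov, V. I., *Second-order characterizations of convex and pseudoconvex functions*, J. Appl. Anal. **9** (2003), 261–273.

[9] Ivanov, V. I., *On strict pseudoconvexity*, J. Appl. Anal. **13** (2007), 183–196.

[10] Ivanov, V. I., *Characterizations of pseudoconvex functions*, arXiv:1806.07931 (2018).

[11] Khanh, P. D., Phat, V. T., *On second-order conditions for quasiconvexity and pseudoconvexity of $C^{1,1}$-smooth functions*, arXiv:1810.12783 (2018).

[12] Komlosi, S., *Some properties of nondifferentiable pseudoconvex functions*, Math. Programming **26** (1983), 232–237.

[13] Mycielski, J., *Independent sets in topological algebras*, Fund. Math. **55** (1964), 139–147.

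[14] Sierpiński, W., *Un théorème sur les continus*, Tôhoku Math. J. **13** (1918), 300–303.
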